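# Active Clinical Trials Detect the Benefit of Personalized Treatment at the Classical Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-arm trial needs about $4\sigma^2(z_\alpha+z_\beta)^2/\epsilon^2$ patients to detect an average treatment effect $\epsilon$. We consider a much larger alternative: the best individualized treatment rule, which is unknown, improves on standard care by $\epsilon$. The average effect may then be zero or negative. We show that if the trial can choose the stratum from which it enrolls, the minimax number of randomized patients is given by the same formula, with the same constant, for any number of strata. This holds as $\epsilon\to0$, for bounded outcomes observed without delay and with a known variance bound, at any one-sided level up to 5% and any power from 75% to 95%. The main stage of the design changes stratum whenever the conditional power falls to a new low. We also show, in finite samples, that a similar enrollment rule preserves Wald's error and sample size bounds for the sequential probability ratio test. The search is paid for in screening: with $J$ equally likely strata and small $\epsilon$, every trial must screen at least of order $J/\log^4J$ times the classical number of patients.

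## 1 Introduction

A treatment with no average benefit may still help part of the population. Searching for that part is usually thought to require a much larger trial, since there are many candidate subgroups and few patients in each.

Minsker, Zhao and Cheng (2016) proposed *active clinical trials*, which screen patients on their covariates and randomize only selected ones. Following Laber et al. (2016), they asked how large such a trial must be. Their first requirement is power $1-\beta$ to show that the optimal individualized treatment rule (ITR) beats standard care when it does so by a given amount. Their second is that the estimated rule be nearly optimal. They obtained a preliminary sample size from a risk bound involving the intrinsic dimension, a margin exponent and a bootstrapped constant, and left a sample size formula open.

We derive the formula for the first requirement, with no margin condition. At conventional levels and powers, detecting a gain $\epsilon$ of the optimal ITR takes
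$$
N=(1+o(1))\,\frac{4\sigma^2(z_\alpha+z_\beta)^2}{\epsilon^2}\tag{1.1}
$$
randomized patients as $\epsilon\to0$. This many are needed even when the effect is known to be the same for everyone. To first order, then, the search over subgroups requires no additional randomized patients, even if those who benefit are rare and all others are harmed.

Our design is an adaptive enrichment design. Simon and Simon (2013) observed that a test of the global null hypothesis can keep its level however the entry criteria change, and our level argument is theirs. Recent work selects subgroups with bandit methods (Curth et al., 2023), optimizes enrollment probabilities (Shao et al., 2026), or certifies a policy by combining bounds for separate contexts (Ding et al., 2026). We know of no earlier design that guarantees the power of the optimal one-population test over the whole alternative considered here.

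The absence of dimension from the *order* of (1.1) is not new. Repeated sampling at random covariate values gives order $\epsilon^{-2}$, up to logarithms, through multilevel nested simulation (Giles and Goda, 2019; Nguyen, 2027). Related schemes appear in property testing (Berman et al., 2014) and infinite-armed bandits (Wang et al., 2022). These results concern orders of magnitude. Without control of the covariates the cost is nearly linear in the number of strata (Lepski et al., 1999; Juditsky and Nemirovski, 2002; Wu and Rus, 2027).

The closest methods come from sequential search. Lai et al. (2011) abandon a data stream when Page's (1954) cumulative sum statistic returns to zero. Chandrasekaran and Karp (2014), Jamieson et al. (2016) and Lee and Valiant (2021) use related ideas to find or count biased coins. We borrow this switching idea. Those papers treat two separated types of stream, whereas our effects are arbitrary and, in the main theorem, the sample size is fixed. The fixed horizon is the main difficulty, because a harmful stratum entered late leaves no time to recover.

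Section 2 describes the designs, and Section 3 states their guarantees. Section 4 gives the sample size formula for continuous covariates, and Section 5 discusses limitations. The main proofs are in the Appendix.

## 2 Methodology

### 2.1 Gain of the Optimal Individual Treatment Rule

Let $X\sim\Pi$ be the covariates, $A\in\{-1,1\}$ the treatment, and $R$ the outcome, with larger values preferred. Treatment $-1$ is standard care. Put $\eta_a(x)=\mathbb E[R\mid X=x,A=a]$ and $f^*=\eta_1-\eta_{-1}$. A rule $D$ has value $V(D)=\mathbb E\,\eta_{D(X)}(X)$, which is maximized by $D^*=\operatorname{sign}f^*$. The value $V_0$ of standard care is not assumed known.

Partition the covariate space into finitely or countably many strata $\mathcal X_j$, and let
$$
p_j=\Pi(\mathcal X_j),\qquad \mu_j=\mathbb E[f^*(X)\mid X\in\mathcal X_j],\qquad \Delta=\sum_jp_j(\mu_j)_+ .
$$
Thus $\Delta$ is the gain over standard care of the best rule based on the strata. We test
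$$
H_0:\ \Delta=0\qquad\text{against}\qquad H_1:\ \Delta\ge\epsilon .
$$

### 2.2 Active Clinical Trials

An active trial screens independent patients from $\Pi$. Using the data so far, it decides whom to enroll and which treatment to assign, and it sees each outcome without delay. In particular, it can *draw a stratum* with probabilities $p_j$ by screening one patient, and it can wait for further patients from that stratum. A run of patients from one drawn stratum is a *cohort*. As in Minsker et al. (2016), the sample size counts enrolled patients. Neither design below uses the values of the $p_j$.

### 2.3 Design Construction

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

#### 2.3.1 Fixed-Sample Approach

Let $W_t$ be the standardized cumulative treatment difference at information time $t\in[0,1]$. The usual test rejects when $W_1>k$. At drift $\theta=k+z$ its power is $\Phi(z)$. Its conditional power at that drift (Lan and Wittes, 1988) equals $\Phi(z-ih)$ exactly when $W_t$ lies on the curve
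$$
g_i(t)=k-\theta(1-t)+(z-ih)\sqrt{1-t}.\tag{2.1}
$$
We keep this test and change stratum each time a new curve is reached. Patients enter in pairs from one stratum and are randomized to opposite arms. Let $Y$ be the treated outcome minus the control outcome.

> **Algorithm 1.** Input: $k,z,h>0$, integers $K,n$, and a variance bound $\sigma^2$. Start with $W_0=0$ and $i=1$.
>
> 1. Draw a stratum for cohort $i$. Compute the sample variance $\hat s^2$ of $Y$ from $\lceil\sqrt n\rceil$ pilot pairs, which are not used again.
> 2. Enroll a pair from this stratum. If it is the $l$-th non-pilot pair, set $W_{l/n}=W_{(l-1)/n}+(Y+\xi)/\sqrt{2\sigma^2n}$, where $\xi=\pm\sqrt{(2\sigma^2-\hat s^2)_+}$ has an independent fair sign.
> 3. If $l=n$, stop, and reject $H_0$ if $W_1>k$.
> 4. If $i\le K$ and $W_{l/n}\le g_i(l/n)$, *close* the cohort, increase $i$ by one and go to step 1. Otherwise go to step 2.

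The pilot and the term $\xi$ only equalize variances across strata. A short *scouting stage*, given in Appendix A.3.2, precedes Algorithm 1 and looks for effects much larger than $\epsilon$. It uses an arbitrarily small fraction of the sample.

#### 2.3.2 Sequential Approach

For $R\in[0,1]$, randomize each patient with equal probabilities. Record a *vote* $+1$ with probability $\{1+A(2R-1)\}/(2+\epsilon)$, and $-1$ otherwise. Let $S_n$ be the sum of the first $n$ votes, with $S_0=0$, and put
$$
\delta=\frac{\epsilon}{2+\epsilon},\qquad a=\left\lceil\frac{\log(1/\beta)}{\log(1+\epsilon)}\right\rceil,\qquad b=\left\lceil\frac{\log(1/\alpha)}{\log(1+\epsilon)}\right\rceil .
$$
Votes have mean $-\delta$ under a constant effect $0$ and mean $\delta$ under a constant effect $\epsilon$. The corresponding likelihood ratio is $(1+\epsilon)^{S_n}$.

> **Algorithm 2.** If $S_n=\min_{i\le n}S_i$, enroll the next patient from the whole population. Otherwise enroll from the stratum of the previous patient. Accept $H_0$ when $S_n=-a$. When $S_n=b$, reject $H_0$ and name the current stratum.

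This is Wald's (1947) test for the pooled votes, with a different enrollment rule.

## 3 Theoretical Analysis

We use two assumptions.

- **(A1)** $R\in[0,1]$.
- **(A2)** In every stratum and arm, the variance of $R$ is at most a known $\sigma^2\in(0,1/4]$.

Let $N^*(\epsilon)$ be the smallest $N$ for which some active trial, enrolling at most $N$ patients, has level $\alpha$ and power at least $1-\beta$ over all outcome distributions satisfying (A1) and (A2).

To state the range of the main theorem, put $\omega(s)=1-\sqrt{1-s}$ and
$$
\lambda(y)=\frac{\phi(y)}{\bar\Phi(y)},\qquad M(y)=\frac1{\lambda(y)-y}-y,\qquad I(y)=\int_0^1\frac{\bar\Phi(y)^{-\omega(s)}-1}{\sqrt{2\pi s^3}}\,ds .
$$
Define the continuous function
$$
\theta_0(z)=\max\left\{2.06,\ \max_{0\le y\le z}\frac{1+I(y)/\lambda(y)}{M(y)}\right\}.
$$

**Theorem 3.1.** *Assume (A1) and (A2), and fix $\alpha,\beta\in(0,1/2)$. The following hold as $\epsilon\to0$, uniformly over $\Pi$ and all stratifications.*

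*(i) If $z_\alpha+z_\beta\ge\theta_0(z_\beta)$, then*
$$
N^*(\epsilon)=(1+o(1))\,\frac{4\sigma^2(z_\alpha+z_\beta)^2}{\epsilon^2}.
$$
*The condition holds whenever $\alpha\le0.05$ and $0.05\le\beta\le0.25$. For any other $\beta$ it holds once $\alpha$ is small enough.*

*(ii) Without that condition,*
$$
(z_\alpha+z_\beta)^2-o(1)\le\frac{\epsilon^2N^*(\epsilon)}{4\sigma^2}\le\left(z_\alpha+\sqrt{2\log(1/\beta)}\right)^2+o(1).
$$

The ratio of the two bounds in (ii) tends to one as $\beta\to0$.

The idea behind (i) is as follows. Under a constant effect, switching strata changes nothing. The probability that a cohort is never closed lies, to first order in $h$, above its tangent at the planned effect. Hence variation among the positive effects can only help. A harmful stratum costs at most one step down the curves (2.1), and under $H_1$ its presence forces larger effects elsewhere. This trade is favorable early in the trial and unfavorable near the end. The supermartingale in Lemma A.4 shows that the early gains cover the late losses.

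The sequential guarantee is nonasymptotic.

**Theorem 3.2.** *Assume (A1), $\epsilon\le0.3$, $\alpha\le0.1$ and $\beta\le1/2$. For every stratification, Algorithm 2 and its sample size $N$ satisfy the following.*

*(i) Under every distribution, the probability of naming a stratum with $\mu_j\le0$ is at most $\alpha$. In particular, the test has level $\alpha$.*

*(ii) Under $H_1$, the test rejects with probability at least $1-\beta$.*

*(iii) Under $H_0$, $\mathbb EN\le a/\delta=(2+O(\epsilon))\,\epsilon^{-2}\log(1/\beta)$. Under $H_1$, $\mathbb EN\le b/\delta=(2+O(\epsilon))\,\epsilon^{-2}\log(1/\alpha)$.*

These are Wald's bounds for a single population. To see that they are sharp, take binary outcomes with $\eta_{\pm1}\equiv1/2$ or $\eta_{\pm1}\equiv(1\pm\epsilon)/2$. Every patient then carries Kullback–Leibler information $(1+O(\epsilon^2))\epsilon^2/2$, whatever the stratum and arm. Wald's lower bound therefore matches (iii) to first order as $\epsilon,\alpha,\beta\to0$.

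Selective enrollment is essential for both theorems.

**Proposition 3.3.** *Let there be $J\ge100$ equally likely strata, and put $d=\lceil\log_2J\rceil+4$. Suppose $\epsilon\le2\sigma/(5d^2)$ and $\alpha+\beta\le1/2$. If a trial screens at most $N_s$ patients and has level $\alpha$ and power $1-\beta$ under (A1) and (A2), then*
$$
N_s\ge\frac{\sigma^2J}{25\,d^4\epsilon^2}.
$$

A conventional trial randomizes everyone it screens, so it is larger than (1.1) by a factor at least of order $J/\log^4J$. With equally likely strata, our designs screen at most $J$ patients per enrollment on average, which matches this bound up to logarithms.

## 4 Sample Size Consideration

Refining the strata does not change (1.1). We can therefore return to the unrestricted optimal rule, under the Lipschitz assumption of Minsker et al. (2016).

**Corollary 4.1.** *Let $X\in\mathbb R^p$ and $R\in[0,1]$, with $\operatorname{Var}(R\mid X,A)\le\sigma^2\le1/4$. Let $\eta_{\pm1}$ be Lipschitz, with $\sigma$ and the Lipschitz constant known, and let $\alpha,\beta$ be as in Theorem 3.1(i). Then the minimax sample size of an active trial for testing $V(D^*)=V_0$ against $V(D^*)\ge V_0+\epsilon$ is (1.1), for every $p$ and $\Pi$.*

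*Proof.* Take as strata cubes on which each $\eta_a$ varies by at most $\epsilon^2$. Then $\Delta\le V(D^*)-V_0\le\Delta+2\epsilon^2$, and the within-stratum variances are at most $\min(\sigma^2+\epsilon^4,1/4)$. Apply Theorem 3.1 with tolerance $\epsilon-2\epsilon^2$ and a variance bound arbitrarily close to $\sigma^2$. The lower bound in Appendix A.3.2 uses constant $\eta_{\pm1}$ and holds for any enrollment rule. ∎

For a relative improvement $\rho$ one takes $\epsilon=\rho V_0$, using a planning value of $V_0$. As an example, suppose that an unknown half of the population gains $2\epsilon$ and the other half loses $2\epsilon$. The usual test with all-comers enrollment has no power beyond its level. The active trial has power $1-\beta$ with asymptotically the same number of randomized patients.

## 5 Discussion

The designs establish that personalization has a benefit, and Algorithm 2 also names one stratum that benefits. They do not estimate $\Delta$ or learn the whole optimal rule, so the second requirement of Minsker et al. (2016) is not addressed. A margin condition with fixed constants would exclude the small constant effect behind our lower bound and could allow smaller trials.

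Theorem 3.1 is asymptotic. We have not quantified its $o(1)$ term or run simulations. We also do not know the full set of $(\alpha,\beta)$ for which (1.1) holds, since $\theta_0$ gives only a sufficient condition. In practice, Proposition 3.3 limits how fine the strata can be, so the designs are most useful when screening is much cheaper than treatment and follow-up. Delayed outcomes, group sequential boundaries and several treatments remain open.

## Appendix A: Technical Proofs

### A.1 Preliminaries

The normal hazard $\lambda$ is increasing and convex (Sampford, 1953). Its tangent at zero gives
$$
\lambda(t)\ge\tfrac2\pi\left(t+\sqrt{\pi/2}\right).\tag{A.1}
$$
Integration by parts shows that $M(y)$ is the mean of the density proportional to $te^{-yt-t^2/2}$ on $t>0$. Hence $M$ is positive and decreasing, with $M(0)=\sqrt{\pi/2}$.

**Lemma A.1.** *Start a walk at $0$, with independent $\pm1$ steps of mean $\nu$. Stop at the first positive time it is at most $0$ or equals the integer $b\ge1$. Let $u_b(\nu)$ be the probability of stopping at $b$, and $\ell_b(\nu)$ the expected duration. With $r=(1-\nu)/(1+\nu)$,*
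$$
u_b(\nu)=\frac{\nu}{1-r^b}\ge\nu_+,\qquad \nu\,\ell_b(\nu)=b\,u_b(\nu)-\frac{1-\nu}2 ,
$$
*where $\nu=-1,0$ are understood by continuity. Both $u_b$ and $\ell_b$ are nondecreasing in $\nu$, and $\ell_b\le b$.*

*Proof.* The first identity is the gambler's ruin formula after one upward step. The second is Wald's identity, since the walk ends at $-1$ only if its first step is downward. They can be rewritten as
$$
u_b=\frac{(1+\nu)/2}{\sum_{i=0}^{b-1}r^i},\qquad \ell_b=b-\frac{\sum_{i=0}^{b-1}ir^i}{\sum_{i=0}^{b-1}r^i}.
$$
The last ratio increases with $r$, and $r$ decreases with $\nu$. ∎

### A.2 Bounds for One Cohort

Let $B$ be standard Brownian motion. For $0<h\le1$ and $x,y\in\mathbb R$, define
$$
\tau=\inf\{s<1:\ h+B_s+xs+y\,\omega(s)\le0\},\qquad Q(x)=P_x(\tau=\infty),
$$
where the subscript records the drift $x$.

Suppose a Brownian cohort with drift $m$ starts on $g_{i-1}$ with time $T$ remaining. By scaling, it reaches $g_i$ after time $T\tau$, where
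$$
x=(m-\theta)\sqrt T,\qquad y=z-ih.\tag{A.2}
$$
At that moment the square root of the remaining time is $\sqrt T\,(1-\omega(\tau))$.

**Lemma A.2.** *Uniformly for $(x,y)$ in compact sets,*
$$
Q(x)\ge h\lambda(y)\{1+M(y)x\}-O(h^2).
$$

*Proof.* **Step 1: value and slope at $x=0$.** Put $Z_s=y+h+B_s$. Then $Z_1<0$ implies $\tau<1$, and $Z_\tau=y\sqrt{1-\tau}$. Let $\psi(y)=\phi(y)-y\bar\Phi(y)$. The strong Markov property, applied to $\mathbf 1\{Z_1<0\}$ and to $(-Z_1)_+$, gives
$$
P_0(\tau<1)=\frac{\bar\Phi(y+h)}{\bar\Phi(y)},\qquad \mathbb E_0\left[\sqrt{1-\tau};\tau<1\right]=\frac{\psi(y+h)}{\psi(y)}.
$$
Since $\psi'/\psi=-1/(\lambda-y)$,
$$
Q(0)=h\lambda+O(h^2),\qquad \mathbb E_0[\omega(\tau);\tau<1]=h\left(\frac1{\lambda-y}-\lambda\right)+O(h^2).
$$
By Girsanov's theorem, $1-Q(x)=\mathbb E_0[e^{xB_\tau-x^2\tau/2};\tau<1]$, where $B_\tau=-h-y\omega(\tau)$ is bounded. Thus $Q$ is smooth, and
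$$
Q'(0)=\mathbb E_0[h+y\,\omega(\tau);\tau<1]=h\lambda M+O(h^2).\tag{A.3}
$$

**Step 2: time inversion.** The process $\tilde B_v=vB_{1/v}$ is a Brownian motion. The function $\chi(v)=v\,\omega(1/v)$ decreases from $1$ to $1/2$ on $[1,\infty)$. Multiplying the inequality that defines $\tau$ by $v=1/s$ gives
$$
Q(x)=P(U_v>0\text{ for all }v\ge1),\qquad U_v=x+\tilde B_v+hv+y\chi(v).\tag{A.4}
$$

**Step 3: the case $y\ge0$.** Let $\mathcal C$ be the class of functions $H:\mathbb R\to[0,1]$ for which $H(u)$ is a convex function of $e^{-2hu}$. It is closed under translations, mixtures and pointwise limits. Let $\mathcal C_0$ consist of its members that vanish on $(-\infty,0]$.

Let $\mathcal P_t$ be the semigroup of Brownian motion with drift $h$, killed at zero. We claim that it preserves $\mathcal C_0$. This is an instance of propagation of convexity (Bergman et al., 1996), and the proof is short.

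Along the motion stopped at zero, $e^{-2hu}$ is a bounded martingale. For $H\in\mathcal C_0$, Jensen's inequality therefore makes $\mathcal P_tH(u)$ nondecreasing in $t$. The backward equation gives
$$
(\mathcal P_tH)''+2h(\mathcal P_tH)'=2\,\partial_t\mathcal P_tH\ge0\qquad(u>0),
$$
which is convexity in $e^{-2hu}$. Since $\mathcal P_tH$ is nonnegative and tends to zero as $u\downarrow0$, its extension by zero remains convex in that variable. This proves the claim.

Now replace $y\chi$ in (A.4) by a nonincreasing step function with finitely many jumps. After the last jump, the survival probability from position $u$ is $(1-e^{-2hu})_+$, which belongs to $\mathcal C_0$. Going backward to $v=1$, we alternately translate to the right and apply some $\mathcal P_t$. Both operations preserve $\mathcal C_0$. Averaging over $\tilde B_1$ gives a function of $x$ in $\mathcal C$.

If the step function is uniformly within $\kappa$ of $y\chi$, this function lies between $Q(x-\kappa)$ and $Q(x+\kappa)$. Letting $\kappa\to0$ shows that $Q\in\mathcal C$. Hence
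$$
Q(x)\ge Q(0)+Q'(0)\,\frac{1-e^{-2hx}}{2h},
$$
and Step 1 completes this case.

**Step 4: the case $y<0$ and $x\le|y|$.** Apply Itô's formula to $\bar\Phi\{(Z_s+xs)/\sqrt{1-s}\}$ up to time $\tau\wedge1$, and then Girsanov's theorem. This gives $\bar\Phi(y)\{Q(x)-Q(0)\}=x\,\Gamma(x)$, where
$$
\Gamma(x)=\mathbb E_0\int_0^{\tau\wedge1}\frac{\phi(Z_s/\sqrt{1-s})}{\sqrt{1-s}}\,e^{xB_s-x^2s/2}\,ds .
$$
Under $P_0$ and before $\tau$, we have $B_s>-h+|y|s/2$, because $\omega(s)\ge s/2$. The exponent is therefore at most $-hx$ when $x\le0$, and at least $-hx$ when $0\le x\le|y|$. In both cases $x\Gamma(x)\ge xe^{-hx}\Gamma(0)$, that is,
$$
Q(x)\ge Q(0)+xe^{-hx}Q'(0).
$$
Step 1 again gives the result.

**Step 5: the case $y<0$ and $x>|y|$.** Itô's formula for $1-e^{-2hU_v}$, stopped when $U$ reaches zero, gives
$$
Q(x)=\mathbb E(1-e^{-2hU_1})_++2h|y|\int_1^\infty\mathbb E\left[e^{-2hU_v};\ \min_{[1,v]}U>0\right]|\chi'(v)|\,dv .
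$$
Compare the right side at $x$ and at $|y|$. The first term is $2h\,\mathbb E(x+y+\tilde B_1)_++O(h^2)$, so it is larger at $x$ by at least $h(x-|y|)-O(h^2)$. The second term never exceeds $h|y|$, and its value at $x$ is at least $e^{-2h(x-|y|)}$ times its value at $|y|$. Thus
$$
Q(x)\ge Q(|y|)+h(x-|y|)-O(h^2).
$$
For $y<0$, (A.3) gives $Q'(0)\le h$, and so $\lambda M\le1$. Combining this with Step 4 at $x=|y|$ finishes the proof. ∎

The next lemma bounds the time used by cohorts that close.

**Lemma A.3.** *For every $x\in\mathbb R$,*
$$
\mathbb E_x\left[\bar\Phi(y)^{-\omega(\tau)}-1;\ \tau<1\right]\le h\,\tilde I(y),\qquad
\tilde I(y)=\begin{cases}I(y),&y\ge0,\\ \pi\lambda(y)/2,&y<0.\end{cases}
$$

*Proof.* Brownian motion with any drift, started at height $h$ above a line, hits that line with density at most $h/\sqrt{2\pi s^3}$.

For $y\ge0$ we use the classical comparison with a line (see Strassen, 1967). The boundary $-y\omega$ is concave. Its chord over $[0,s]$ lies below it on $[0,s]$, and the extended chord lies above it on $[s,1]$. Thus $\tau\in(s,s']$ implies that the chord is first hit in $(s,s']$. It follows that $\tau$ has density at most $h/\sqrt{2\pi s^3}$, which gives the claim.

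Let $y<0$. We first show that
$$
\mathbb E_x[\omega(\tau);\tau<1]\le h\left(|y|+\sqrt{\pi/2}\right).\tag{A.5}
$$
At closure, the drifted motion $B_s+xs$ equals $|y|\omega(\tau)-h\le|y|\tau$. For $x\ge|y|$, the likelihood ratio of drift $x$ to drift $|y|$ at time $\tau$ is therefore at most one. So it suffices to treat $x\le|y|$.

In that case $\tau\wedge1\le\tau'$, where $\tau'$ is the first zero of $h+B_s+|y|s/2$. Since $P(\tau'=\infty)=1-e^{-h|y|}$,
$$
P(\tau'>s)\le h|y|+h\sqrt{2/(\pi s)}.
$$
Integrating against $d\omega(s)$ over $[0,1]$ proves (A.5).

Finally, convexity gives
$$
\bar\Phi(y)^{-\omega}-1\le\omega\left(\frac1{\bar\Phi(y)}-1\right)=\omega\,\frac{\lambda(y)}{\lambda(|y|)}.
$$
Combine this with (A.5) and (A.1). ∎

### A.3 Proof of Theorem 3.1

#### A.3.1 Comparison inequality

Consider the following *Brownian trial*. The cohorts have independent drifts with law $G$ on $[-\infty,\infty]$. Cohort $i$ starts on $g_{i-1}$, follows an independent Brownian motion with its drift, and closes if it reaches $g_i$ before time $1$. A cohort with drift $-\infty$ closes at once, and one with drift $+\infty$ never closes. Let $\mathcal E$ be the event that the first $K$ cohorts all close.

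**Lemma A.4.** *Suppose that $\theta=k+z\ge\theta_0(z)$ and, for some $\bar m<\infty$,*
$$
\int_{[0,\bar m]}m\,dG(m)\ge\theta.\tag{A.6}
$$
*Fix $\Lambda=Kh$. Then, as $h\to0$ and uniformly over such $G$,*
$$
P(\mathcal E)\le e^{O(h)}\,\frac{\bar\Phi(z)}{\bar\Phi(z-\Lambda)}.
$$

*Proof.* Put $q=1-G([0,\bar m])$. Let $T_i$ be the time remaining when cohort $i$ closes, with $T_0=1$. Define
$$
F_i=\bar\Phi(z-ih)^{\,1-q+q\sqrt{T_i}}\ \mathbf 1\{\text{cohorts }1,\dots,i\text{ close}\}.
$$
Condition on the first $i-1$ closures. Write $T=T_{i-1}$ and $y=z-ih$, and evaluate $\lambda,M,\tilde I$ at $y$.

Apply Lemma A.2 and (A.2) to drifts in $[0,\bar m]$, and use $Q\ge0$ for the others. By (A.6), $\int_{[0,\bar m]}(m-\theta)\,dG\ge q\theta$. Hence cohort $i$ stays open with probability
$$
\bar Q\ge h\lambda\left(1-q+q\sqrt T\,\theta M\right)-O(h^2).
$$
We have $\bar\Phi(y)/\bar\Phi(y+h)=e^{h\lambda+O(h^2)}$. Also $w^c-1\le c(w-1)$ for $w\ge1$ and $c=q\sqrt T\in[0,1]$. Lemma A.3 now gives
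$$
\begin{aligned}
\frac{\mathbb E[F_i\mid\text{past}]}{F_{i-1}}
&=\left(\frac{\bar\Phi(y)}{\bar\Phi(y+h)}\right)^{1-q+q\sqrt T}\mathbb E\left[\bar\Phi(y)^{-q\sqrt T\,\omega(\tau)};\tau<1\right]\\
&\le e^{h\lambda(1-q+q\sqrt T)+O(h^2)}\left(1-\bar Q+hq\sqrt T\,\tilde I\right)\\
&\le\exp\left\{hq\sqrt T\,(\lambda+\tilde I-\theta\lambda M)+O(h^2)\right\}.
\end{aligned}
$$
The quantity $\lambda+\tilde I-\theta\lambda M$ is nonpositive. For $0\le y\le z$ this is the definition of $\theta_0$. For $y<0$ it follows from $\theta M(y)\ge2.06\sqrt{\pi/2}>1+\pi/2$.

Therefore $\mathbb EF_K\le e^{O(Kh^2)}F_0=e^{O(h)}\bar\Phi(z)$. Since $F_K\ge\bar\Phi(z-\Lambda)\mathbf 1_{\mathcal E}$, the lemma follows. ∎

For part (ii) of the theorem, replace (2.1) by the lines $g_i(t)=ct-ih$, with $c=k+z/2$ and $Kh=z/2$. Under (A.6), each cohort closes with conditional probability at most
$$
\int e^{-2h(m-c)_+}\,dG\le1-2h(\theta-c)+O(h^2)=1-hz+O(h^2).
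$$
Thus, with no condition involving $\theta_0$,
$$
P(\mathcal E)\le e^{-z^2/2+O(h)}.\tag{A.7}
$$
For both families of curves, $g_i(1)\ge k$ for all $i\le K$.

#### A.3.2 Main proof

**Lower bound.** Let $R=1/2+\sigma AU$, where $U$ is a random sign independent of $(X,A)$. If $\mathbb EU=0$, then $\Delta=0$. If $\mathbb EU=\epsilon/(2\sigma)$, then $\Delta=\epsilon$. Both models satisfy (A1) and (A2).

We may assume that a trial enrolls exactly $N$ patients. Whatever its enrollment and assignment rules, the $N$ signs are independent and the likelihood ratio is an increasing function of their sum. The Neyman–Pearson lemma and the central limit theorem give $\sqrt N\epsilon/(2\sigma)\ge z_\alpha+z_\beta-o(1)$.

**Parameters for the upper bound.** For part (i), choose $k>z_\alpha$ and then $z>z_\beta$, arbitrarily close to these values, with $\theta=k+z\ge\theta_0(z)$. This is possible because $\theta_0$ is continuous. For part (ii), choose $k>z_\alpha$ and $z>\sqrt{2\log(1/\beta)}$. Fix a small $\zeta>0$ with $\bar\Phi(k)+\zeta<\alpha$ and $2\zeta<\beta$.

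**The scouting stage.** Let $L$ be a large constant and $\epsilon\le1/L$. Turn each pair difference $Y$ into a vote, equal to $+1$ with probability $(1+Y)/(2+L\epsilon)$ and $-1$ otherwise. Its mean in stratum $j$ is $(2\mu_j-L\epsilon)/(2+L\epsilon)$. Put
$$
K_0=\left\lceil\frac{3\log(1/\zeta)}{\zeta\epsilon}\right\rceil,\qquad b_0=\left\lceil\frac{\log(1+K_0L\epsilon/\zeta)}{\log(1+L\epsilon)}\right\rceil .
$$
Draw $K_0$ strata independently, and run the walk of Lemma A.1 in each with barrier $b_0$. Reject $H_0$ if some walk reaches $b_0$. Abandon the stage if it would use more than $K_0b_0/\zeta$ pairs. Since $\ell_{b_0}\le b_0$, this has probability at most $\zeta$.

Under $H_0$, Lemma A.1 bounds the probability of rejection by $K_0L\epsilon/\{(1+L\epsilon)^{b_0}-1\}\le\zeta$.

Suppose instead that
$$
\sum_jp_j\mu_j\mathbf 1\{\mu_j>L\epsilon\}\ge\zeta\epsilon.\tag{A.8}
$$
Votes in these strata have mean at least $\mu_j/3$, so each walk reaches $b_0$ with probability at least $\zeta\epsilon/3$. The stage then rejects with probability at least $1-2\zeta>1-\beta$.

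For fixed $\zeta$, $\lim_{\epsilon\to0}\epsilon^2K_0b_0=O(L^{-1}\log L)$. Fix $L$ so large that the stage uses at most $\zeta/\epsilon^2$ patients for all small $\epsilon$.

**The main stage.** If scouting does not reject, run Algorithm 1 on new patients, with
$$
n=\left\lceil\frac{2\sigma^2\theta^2}{(1-\zeta)^2\epsilon^2}\right\rceil .
$$
Put $\bar m=2L\theta$. By Lemma A.4 with $\Lambda$ large, or by (A.7) for part (ii), we can fix $K$, $h$ and $\beta'<\beta$ such that $P(\mathcal E)\le\beta'$ for every $G$ satisfying (A.6). These choices do not depend on $\epsilon$ or the strata.

To prove uniform statements, consider any sequence of stratifications and distributions with $\epsilon\to0$. In a stratum where $Y$ has variance $s^2\le2\sigma^2$, the conditional variance of $Y+\xi$ differs from $2\sigma^2$ by at most $|\hat s^2-s^2|$. This tends to zero in probability, uniformly over strata. Also $|Y+\xi|\le2$.

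*Level.* Under $H_0$, every increment of $W$ has nonpositive conditional mean. The martingale part of $W$ has increments $O(n^{-1/2})$, and its total conditional variance tends to one in probability. The martingale central limit theorem gives $\limsup P(W_1>k)\le\bar\Phi(k)$. Including scouting, the level is eventually below $\alpha$.

*Power.* Assume $H_1$. We may suppose that (A.8) fails. Let $G_n$ be the law of $m=\mu_j\sqrt{n/(2\sigma^2)}$ in a drawn stratum. Then $G_n$ satisfies (A.6) for small $\epsilon$. Pass to a subsequence along which $G_n$ converges weakly on $[-\infty,\infty]$. The limit $G$ satisfies (A.6), because $m\mathbf 1\{0\le m\le\bar m\}$ is bounded and upper semicontinuous.

For each of the first $K$ cohorts, generate in advance its stratum, its pilot and $n$ values of $Y+\xi$. Apply the invariance principle for bounded triangular arrays, conditionally on the strata and pilots. The drifts and the centered, standardized partial sum processes then converge jointly to independent draws from $G$ and independent Brownian motions. By Skorokhod's representation, we may take the convergence to be almost sure.

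We follow the cohorts in order. Suppose cohort $i$ starts at a time tending to $t<1$ and a position tending to $g_{i-1}(t)>g_i(t)$. If its limiting drift is finite, then almost surely one of two things happens.

- The limiting path first meets $g_i$ before time $1$ and crosses it immediately, since $g_i$ is smooth there. The discrete closing times then converge. So do the closing positions, because the steps are $O(n^{-1/2})$.
- The limiting path stays strictly above $g_i$ on all of $[t,1]$. For large $n$, the cohort stays open and $W_1>g_i(1)\ge k$.

A limiting drift of $-\infty$ gives the first conclusion, with closing time $t$. A limiting drift of $+\infty$ gives the second. By induction, $\limsup P(W_1\le k)\le P(\mathcal E)\le\beta'<\beta$.

**Sample size.** The whole trial enrolls at most
$$
2n+2(K+1)\lceil\sqrt n\rceil+\frac{\zeta}{\epsilon^2}=\frac1{\epsilon^2}\left(\frac{4\sigma^2\theta^2}{(1-\zeta)^2}+\zeta+o(1)\right)
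$$
patients. Let $\zeta\downarrow0$, and let $k$ and $z$ decrease to their limits. This proves both upper bounds.

#### A.3.3 Conventional levels and powers

It remains to check the condition of part (i) for $\alpha\le0.05$ and $0.05\le\beta\le0.25$. The numbers $c_j=\int_0^1\omega(s)^j(2\pi s^3)^{-1/2}ds$ decrease in $j$. Integration by parts and the substitution $s=\sin^2t$ give
$$
c_j=\sqrt{2/\pi}\left(j\int_0^{\pi/2}(1-\cos t)^{j-1}dt-1\right).
$$
For $j=1,2,3$ the bracket equals $\pi/2-1$, $\pi-3$ and $9\pi/4-7$. Hence $c_1\le0.456$, $c_2\le0.113$ and $c_3\le0.055$. With $w=-\log\bar\Phi(y)$,
$$
I(y)=\sum_{j\ge1}\frac{c_jw^j}{j!}\le0.401\,w+0.029\,w^2+0.055\,(e^w-1).
$$

We need only consider $0\le y\le z_\beta<1.65$, and then $z_\alpha+z_\beta\ge1.644+\max(y,0.674)$. The functions $I$ and $\lambda$ increase and $M$ decreases. Evaluating them at the endpoints gives the following bounds.

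| Range of $y$ | $\lambda\ge$ | $M\ge$ | $I\le$ | $(1+I/\lambda)/M\le$ | $z_\alpha+z_\beta\ge$ |
|---|---|---|---|---|---|
| $[0,0.5]$ | 0.797 | 1.059 | 0.635 | 1.70 | 2.31 |
| $[0.5,1]$ | 1.141 | 0.904 | 1.129 | 2.21 | 2.31 |
| $[1,1.3]$ | 1.525 | 0.826 | 1.608 | 2.49 | 2.64 |
| $[1.3,1.5]$ | 1.770 | 0.779 | 2.066 | 2.79 | 2.94 |
| $[1.5,1.65]$ | 1.938 | 0.747 | 2.525 | 3.09 | 3.14 |

In each row the last entry exceeds both the preceding entry and $2.06$. This completes the proof of Theorem 3.1. ∎

### A.4 Proof of Theorem 3.2

Votes in stratum $j$ have mean $\nu_j=(2\mu_j-\epsilon)/(2+\epsilon)$. Thus $\mu_j\le0$ exactly when $\nu_j\le-\delta$, and $H_1$ is equivalent to
$$
\sum_jp_j\{(\nu_j+\delta)_+-2\delta\}\ge0.\tag{A.9}
$$
While the running minimum equals $-i$, the trial runs independent cohorts, each a walk as in Lemma A.1 with barrier $b'=b+i$. A cohort either rejects, lowers the minimum with its first vote, or returns to $-i$.

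**(i)** Let $p_0$ be the total probability of the strata with $\mu_j\le0$. A cohort names such a stratum with probability at most $p_0u_{b'}(-\delta)$. It lowers the minimum with probability at least $p_0(1+\delta)/2$. Given that level $-i$ is reached, a false claim at that level therefore has probability at most
$$
w_i=\frac{u_{b'}(-\delta)}{u_{b'}(-\delta)+(1+\delta)/2}.
$$
The overall probability is at most $1-\prod_{i=0}^{a-1}(1-w_i)$. This is the probability that a walk of constant mean $-\delta$ reaches $b$ before $-a$, which is at most $(1+\epsilon)^{-b}\le\alpha$.

**(ii)** A cohort rejects with probability at least $\bar u=\sum_jp_j(\nu_j)_+$, and lowers the minimum with probability $\bar d=\sum_jp_j(1-\nu_j)/2$. Checking the ranges $\nu\ge0$, $-\delta\le\nu<0$ and $-1\le\nu<-\delta$ shows that
$$
(1-\delta)\nu_+-\delta(1-\nu)\ge(\nu+\delta)_+-2\delta .
$$
By (A.9), $\bar u\ge2\delta\bar d/(1-\delta)=\epsilon\bar d$, and $\bar u>0$. The trial therefore stops almost surely, and each level is left downward with probability at most $1/(1+\epsilon)$. Acceptance has probability at most $(1+\epsilon)^{-a}\le\beta$.

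**(iii)** Under $H_0$, $S_n+\delta n$ is a supermartingale and $S_n\ge-a$ until stopping. Hence $\delta\,\mathbb EN\le a$.

Under $H_1$, write $\ell=\ell_{b'}$. We claim that
$$
(\nu-\delta)\,\ell(\nu)\ge\ell(\delta)\{(\nu+\delta)_+-2\delta\}\qquad(-1\le\nu\le1).\tag{A.10}
$$
For $\nu\ge-\delta$ this follows from the monotonicity of $\ell$. For $\nu=-m$ with $\delta\le m\le1$, Lemma A.1 gives
$$
(m+\delta)\,\ell(-m)\le\frac{(m+\delta)(1+m)}{2m}\le1+\delta,
$$
since the middle expression is convex in $m$ and equals $1+\delta$ at both endpoints. Also $b\delta\ge\log(10)/(2+\epsilon)\ge1$, so Lemma A.1 gives $2\delta\ell(\delta)\ge2b\delta-1+\delta\ge1+\delta$. This proves (A.10).

By Wald's identity, (A.10) and (A.9), the increment of $S_n-\delta n$ over each cohort has nonnegative conditional mean. Since $S_n\le b$, the expected number of patients in any fixed number of cohorts is at most $b/\delta$. Monotone convergence completes the proof. ∎

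### A.5 Proof of Proposition 3.3

We use moment matching, following Lepski et al. (1999) and Juditsky and Nemirovski (2002). Put $x_0=d^{-2}$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $d$ that is bounded by one on $[-1,0]$ is bounded at $x_0$ by
$$
\cosh\{d\operatorname{arccosh}(1+2/d^2)\}\le\cosh2<4.
$$
The Hahn–Banach and Riesz theorems give a signed measure $\varrho$ on $[-1,0]$, of total variation at most $4$, that represents evaluation of these polynomials at $x_0$. The mass $w$ of its positive part satisfies $1\le w\le5/2$. The probability measures
$$
\pi_0=\varrho_+/w,\qquad \pi_1=(\delta_{x_0}+\varrho_-)/w
$$
have the same first $d$ moments, and $\pi_1(\{x_0\})\ge2/5$.

Let $\kappa=5\epsilon d^2/(2\sigma)\le1$. Draw $t_1,\dots,t_J$ independently from $\pi_0$ or from $\pi_1$. Give each patient in stratum $j$ an independent sign $U$ of mean $\kappa t_j$, and let $R=1/2+\sigma AU$. Then $\mu_j=2\sigma\kappa t_j$, which equals $5\epsilon$ when $t_j=x_0$. Under $\pi_0$, $\Delta=0$. Under $\pi_1$, Chebyshev's inequality gives $P(\Delta<\epsilon)\le25/(4J)\le1/16$.

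Reveal the signs of all $N_s$ screened patients, of whom $n_j$ lie in stratum $j$. Expand the two mixture densities for that stratum in products of signs. The terms of degree at most $d$ agree. By the Cauchy–Schwarz inequality and Parseval's identity, the total variation distance given $n_j$ is at most
$$
\Big\{\sum_{i>d}\binom{n_j}{i}\kappa^{2i}\Big\}^{1/2}.
$$
We have $\mathbb E\binom{n_j}{i}\le(N_s/J)^i$. If $N_s\kappa^2/J\le1/4$, Jensen's inequality bounds the expected distance by $2^{-d}$, and the sum over strata by $1/16$. Every test would then have $\alpha+\beta\ge7/8$, a contradiction. Hence $N_s>J/(4\kappa^2)=\sigma^2J/(25d^4\epsilon^2)$. ∎

## References

Bergman, Y. Z., Grundy, B. D., and Wiener, Z. (1996). General properties of option prices. *Journal of Finance*, 51, 1573–1610.

Berman, P., Raskhodnikova, S., and Yaroslavtsev, G. (2014). $L_p$-testing. *ACM Symposium on Theory of Computing*.

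Chandrasekaran, K., and Karp, R. (2014). Finding a most biased coin with fewest flips. *Conference on Learning Theory*.

Curth, A., Hüyük, A., and van der Schaar, M. (2023). Adaptive identification of populations with treatment benefit in clinical trials: machine learning challenges and solutions. arXiv:2208.05844.

Ding, M., Zhao, Q., Gao, S., and Dong, J. (2026). Unified precision-guaranteed stopping rules for contextual learning. arXiv:2604.07913.

Giles, M. B., and Goda, T. (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 29, 739–751.

Jamieson, K., Haas, D., and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. *Advances in Neural Information Processing Systems*.

Juditsky, A., and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 498–527.

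Laber, E. B., et al. (2016). Using pilot data to size a two-arm randomized trial to find a nearly optimal personalized treatment strategy. *Statistics in Medicine*, 35, 1245–1256.

Lai, L., Poor, H. V., Xin, Y., and Georgiadis, G. (2011). Quickest search over multiple sequences. *IEEE Transactions on Information Theory*, 57, 5375–5386.

Lan, K. K. G., and Wittes, J. (1988). The B-value: a tool for monitoring data. *Biometrics*, 44, 579–585.

Lee, J. C. H., and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Minsker, S., Zhao, Y.-Q., and Cheng, G. (2016). Active clinical trials for personalized medicine. *Journal of the American Statistical Association*, 111, 875–887. arXiv:1404.2971.

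Nguyen, S. P. (2027). Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, 41, 100–115.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24, 130–132.

Shao, J., Gong, A., Shen, J., and Wei, W. (2026). A unified adaptive enrichment design for power enhancement. arXiv:2608.26558.

Simon, N., and Simon, R. (2013). Adaptive enrichment designs for clinical trials. *Biostatistics*, 14, 613–625.

Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. *Proceedings of the Fifth Berkeley Symposium*, 2, 315–343.

Wald, A. (1947). *Sequential Analysis*. Wiley.

Wang, Y., Baharav, T. Z., Han, Y., Jiao, J., and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

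Wu, Y., and Rus, V. (2027). Certifying the optimality of a stopping policy. arXiv:2612.47818.
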